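\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\lev}{\lambda_{\mathrm{ev}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{When can pulsing beat even advertising?\\
Exact criteria in a mean field model\\ with carryover and quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice between even and pulsed advertising in the mean field control model with carryover of Gozzi, Masiero and Rosestolato. A planner maximizes the long-run average profit of a continuum of shops. The goodwill dynamics are linear and stable, the lag measure is nonnegative with compact support, and spending is unconstrained with quadratic cost. The reward is a time-independent function of own and mean goodwill, subject to growth bounds.

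We prove that even aggregate spending achieves the optimal value for every reward if and only if there is no noise or the carryover consists of a single lag. In every other case there is a smooth reward, strictly increasing and strictly concave in own goodwill, for which a periodic policy beats all even policies. This cannot happen without mean field terms. We also prove that, in the presence of noise, the advantage of pulsing vanishes with the price of advertising for every reward bounded above if and only if the Laplace transform of the lag measure has no zero in the open right half-plane.
\end{abstract}

\textbf{Key words}: Pulsing; Optimal advertising; Ergodic mean field control; Delay in the control; Minimum phase kernels.

\tableofcontents

\section{Introduction}

One of the oldest questions about the advertising models of \cite{VW} and \cite{NA} is whether a firm in a stationary environment should spend at an even rate or in pulses (see the survey \cite{FHS}). The classical answer favours even spending. It is optimal in the long run under diminishing returns \cite{Sa}. An S-shaped response leads to infinitely fast chattering rather than to cycles \cite{Sa,MM}, and optimal paths of autonomous problems with one state variable are monotone \cite{Ha}. Pulses have been obtained by changing the response to advertising, through wear-out \cite{Si,NMS}, an S-shaped response combined with a filter \cite{Fe}, or a threshold \cite{DHM}. On a finite horizon they also appear under churn effects \cite{GMS}.

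Gozzi, Masiero and Rosestolato \cite{GMR} proposed a model with a linear response and two other features. Spending acts on the noisy goodwill of a shop with a distributed delay, and the shops interact through their mean goodwill. They solved the planner's problem for rewards that are linear in the state. A competitive version is studied in \cite{RR}, and related Hilbert space theories are developed in \cite{dFGSW,SW}. These works concern finite horizons. As far as we know, the choice between even and pulsed spending has not been studied in this setting.

We show that the two features together can make pulsing profitable, although neither can alone, and we determine the lag measures for which this happens. We consider the long-run average profit, with stable dynamics, a nonnegative lag measure $b$ of compact support, and a quadratic cost of unconstrained spending. The reward $f(x,m)$ depends on own and mean goodwill and satisfies the growth bounds of Assumption \ref{ass:f}. A policy is called even if \emph{aggregate} spending is constant. Each shop may still use any feedback, and may pulse on its own. The results are the following.
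\begin{enumerate}[(1)]
\item Even policies achieve the optimal value if $b$ is a single lag, if there is no noise, if there are no mean field terms, or if $f$ is jointly concave (Theorem \ref{th:even}).
\item With noise, for \emph{every} $b$ that is not a single lag and every price of advertising, there is a smooth reward with $f_x>0$ and $f_{xx}<0$ for which a periodic policy beats all even ones (Theorem \ref{th:main}). In the model of \cite{GMR} this covers every nonzero carryover density, however small.
\item With noise, the gain from pulsing tends to zero with the price of advertising, for every reward bounded above, exactly when the Laplace transform of $b$ has no zero with positive real part (Theorem \ref{th:cheap}).
\end{enumerate}
The reward in (2) is constructed from the other data. It is very sensitive to $m$, and the gain we exhibit is small. In (3), a zero produces a fixed reward, quadratic in $x$, whose gain stays bounded away from zero. Throughout we compare values; we do not claim that the suprema are attained.

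The reason for the dichotomy is time reversibility. With one lag and quadratic cost, the problem of a shop is governed by a self-adjoint operator, and a cycle of rewards is worth at most the average of the corresponding stationary values. A distributed lag breaks this symmetry. A slow cycle then has a correction of first order in its frequency, whose sign depends on the direction of travel. The main step is to prove that this correction fails to vanish identically for every distributed lag. We do so by bounding a limit of Hermite coefficients by minus a weighted squared distance between the impulse response and that of a single lag.

Several ideas come from other fields. Testing a steady state against small sinusoids is the method of \cite{BFG}. The first order correction is analogous to the geometric phase of stochastic pumps \cite{SN}. The spectral bound used in (1) is standard in the theory of particle systems \cite[Appendix 1]{KL}. Right half-plane zeros are known to limit cheap control \cite{KS}, and periodic controllers are known to circumvent some limitations caused by zeros \cite{KPT}. In mean field control without delay, Masoero \cite{Ma} gave examples on the torus where the long-run value is strictly better than the stationary one; see also \cite{CM}. In the present model such a gap is impossible without delay, and our contribution is the exact description of the delays that create it.

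The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:form} sets up the long-run problem.
\item Section \ref{sec:ref} separates the mean from the deviations and relates the problem to the finite horizon one.
\item Section \ref{sec:even} proves (1).
\item Section \ref{sec:pulse} proves (2). Subsection \ref{ss:strategy} introduces a Hilbert space of stationary controls, Subsection \ref{ss:gamma} contains the key computation, Subsection \ref{ss:ver} compares cyclic and frozen rewards, and Subsection \ref{ss:back} returns to the planner.
\item Section \ref{sec:cheap} proves (3).
\end{itemize}

\section{Formulation of the problem}\label{sec:form}

Let $W$ be a real Brownian motion with augmented filtration $(\F_t)_{t\ge0}$. The goodwill of a representative shop follows
\begin{equation}\label{eq:state}
\begin{dcases}
dX_t=\Big[a_0X_t+a_1\E X_t+\int_{[0,d]}u_{t-s}\,b(ds)\Big]dt+\sigma\,dW_t, & t>0,\\
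X_0=x,\qquad u_t=u^0_t\ \text{ for }t\in[-d,0),&
\end{dcases}
\end{equation}
where $x\in\R$ and $u^0\in L^2(-d,0)$.

\begin{assumption}\label{ass:dyn}\quad
\begin{enumerate}
\item $\alpha\coloneqq-a_0>0$, $\alpha_1\coloneqq-(a_0+a_1)>0$ and $\sigma\ge0$.
\item $b$ is a finite, nonnegative, nonzero measure on $[0,d]$.
\end{enumerate}
\end{assumption}

We put $d_0=\min\operatorname{supp}b$ and $\hat b(\zeta)=\int e^{-\zeta s}b(ds)$. We call $b$ a \emph{single lag} if it is a multiple of $\delta_{d_0}$. The equation of \cite{GMR} corresponds to $b(ds)=b_0\delta_0(ds)+b_1(-s)ds$, which is a single lag only if $b_1=0$ a.e.

\begin{assumption}\label{ass:f}
The reward $f$ belongs to $C^1(\R^2)$ and, for some $C>0$,
\[
-C\varrho^2\le f\le C\varrho,\qquad |f_x|\le C\varrho,\qquad |f_m|\le C\varrho^2,
\qquad\text{where }\varrho=1+|x|+|m|.
\]
\end{assumption}

Both assumptions are in force throughout. A \emph{policy} is a real progressively measurable process $u$ with $\sup_{T\ge1}T^{-1}\E\int_0^Tu_t^2dt<\infty$. The filtration is the same when $\sigma=0$, and then it only serves to treat different shops differently. Given the price $\gamma>0$, we set
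\[
J_T(u)=\E\int_0^T\Big[f(X_t,\E X_t)-\frac\gamma2u_t^2\Big]dt,
\qquad J(u)=\limsup_{T\to\infty}\frac{J_T(u)}T .
\]
A policy is \emph{even} if $t\mapsto\E u_t$ is constant, and \emph{periodic} if this function is periodic. We want to compare
\[
\lambda=\sup_uJ(u)\qquad\text{and}\qquad \lev=\sup_{u\text{ even}}J(u).
\]

\section{Carryover effect: reformulation through the impulse response}\label{sec:ref}

Define
\[
K(t)=\int_{[0,t]}e^{-\alpha(t-s)}b(ds),\qquad k=\int_0^\infty K(t)\,dt,
\]
and define $K_1,k_1$ in the same way with $\alpha_1$ in place of $\alpha$. Then $K=0$ on $[0,d_0)$ and $0<K(t)\le Ce^{-\alpha t}$ for $t>d_0$. The Laplace transform of $K$ is $\hat b(\zeta)/(\zeta+\alpha)$. The analogous facts hold for $K_1$. We write
\[
z=\E u,\quad v=u-z,\quad m=\E X,\quad Y=X-m,\quad O_t=\sigma\int_0^te^{-\alpha(t-s)}dW_s,
\]
and $\Sigma(t)=\E O_t^2$. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$.

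By Assumption \ref{ass:f}, with $\varrho=1+|x|+|x'|+|m|+|m'|$,
\begin{equation}\label{eq:lip}
|f(x,m)-f(x',m')|\le C\varrho|x-x'|+C\varrho^2|m-m'|.
\end{equation}
Hence the long-run average of $\E f(X_t,m_t)$ is unaffected if $X_t$ is changed by a term tending to $0$ in $L^2(\Omega)$ and $m_t$ by a deterministic term tending to $0$. We use this freely. In particular $J$ does not depend on the initial data, and we take $x=0$, $u^0=0$. With $*$ denoting convolution on $[0,t]$, we then have
\begin{equation}\label{eq:split}
m=K_1*z,\qquad Y=K*v+O,\qquad \E u_t^2=z_t^2+\E v_t^2 .
\end{equation}
Young's inequality gives
\begin{equation}\label{eq:young}
\int_0^Tm_t^2dt\le k_1^2\int_0^Tz_t^2dt,\qquad \int_0^T(K*v)_t^2dt\le k^2\int_0^Tv_t^2dt .
\end{equation}
Since $K$ vanishes before $d_0$,
\begin{equation}\label{eq:pred}
Y_{t+d_0}=Z_t+N_t,\qquad Z_t=\int_0^tK(t+d_0-s)v_s\,ds+e^{-\alpha d_0}O_t ,
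\end{equation}
where $N_t$ has law $\mathcal N(0,\Sigma(d_0))$ and is independent of $\F_t$.

The first proposition shows that a policy earning more than $\lev$ never settles at a steady state.

\begin{proposition}\label{pr:conv}
If $m_t$ has a finite limit under the policy $u$, then $J(u)\le\lev$.
\end{proposition}
\begin{proof}
Let $\bar m$ be the limit. The even policy $\bar m/k_1+v$ has the same deviation $Y$ and the same limiting mean. By \eqref{eq:young}, $\liminf T^{-1}\int_0^Tz_t^2dt\ge(\bar m/k_1)^2$. So this policy earns at least $J(u)$.
\end{proof}

Let $V_T=\sup_uJ_T(u)$ be the undiscounted finite horizon value.

\begin{proposition}\label{pr:per}
The value $\lambda$ is finite, and
\[
\lambda=\lim_{T\to\infty}V_T/T=\sup\{J(u):u\text{ periodic}\}.
\]
\end{proposition}
\begin{proof}
Let $T$ be large and $J_T(u)\ge V_T-1$. Assumption \ref{ass:f}, \eqref{eq:young} and comparison with the zero policy give $|V_T|\le CT$ and $\E\int_0^T(u^2+X^2)dt\le CT$. Put $\rho=\alpha\wedge\alpha_1$. By averaging, there is $L\in[T-2\sqrt T,T-\sqrt T]$ with
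\[
\int_0^Le^{-\rho(L-s)}\E u_s^2\,ds\le C\sqrt T .
\]
Let $u'=u\mathbf 1_{[0,L]}$. Its state satisfies $\|X'_t\|^2\le C+C\sqrt Te^{-2\rho(t-L)}$ for $t\ge L$. Thus on $[L,T]$ the control $u'$ earns at least $-C\sqrt T$, while $u$ earns at most $CT^{3/4}$ by the Cauchy--Schwarz inequality. Hence $J_T(u')\ge V_T-CT^{3/4}$.

For $t_0\ge0$, let $u^{t_0}$ vanish before $t_0$ and repeat $u'$ on each block $[t_0+jT,t_0+(j+1)T)$, using the increments of $W$ in that block. At time $t$ within a block, the state differs from a copy of $X'_t$ by at most $Ce^{-\rho t}$ in $L^2(\Omega)$. Its mean differs from $\E X'_t$ by at most $CT^{1/4}e^{-\rho\sqrt T}$. By \eqref{eq:lip},
\begin{equation}\label{eq:block}
\text{each block earns at least }V_T-CT^{3/4},
\end{equation}
uniformly in $t_0$. For $t_0=0$ the policy is periodic, and the lower limit of its average profit is at least $V_T/T-CT^{-1/4}$. Since $\lambda\le\limsup V_T/T$, all the claims follow.
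\end{proof}

\section{The cases in which even advertising suffices}\label{sec:even}

\begin{theorem}\label{th:even}
We have $\lambda=\lev$ in each of the following cases:
\begin{enumerate}[(a)]
\item $a_1=0$ and $f$ does not depend on $m$;
\item $f$ is jointly concave;
\item $\sigma=0$;
\item $b$ is a single lag.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In the proof of Proposition \ref{pr:per}, let $t_0$ be a function of $W_1$ with uniform law on $[1,1+T]$. Neither the dynamics nor the reward involves the mean, so \eqref{eq:block} remains true. Mean spending is constant after time $1+T$. Proposition \ref{pr:conv} gives $\lev\ge V_T/T-CT^{-1/4}$, and we let $T\to\infty$.

(b) The state is affine in the control, so the finite horizon profits are concave in $u$. The policy $T^{-1}\int_0^Tu^{t_0}dt_0$ has constant mean after time $T$. We conclude from \eqref{eq:block} as in (a).

(c) Fix a policy and a time $t$, and let $\xi$ be a function of $W_1$ with the law of $Y_t$. The even policy $s\mapsto m_t/k_1+\mathbf 1_{s\ge1}\xi/k$ shows that
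\[
\E f(X_t,m_t)\le\lev+\frac\gamma2\Big(\frac{m_t^2}{k_1^2}+\frac{\E Y_t^2}{k^2}\Big).
\]
Integrate in $t$ and use \eqref{eq:young}.

(d) Let $b=\beta\delta_{d_0}$. By (c) we may assume $\varsigma\coloneqq\sigma e^{-\alpha d_0}>0$. By \eqref{eq:pred},
\[
dZ_t=(-\alpha Z_t+\beta v_t)dt+\varsigma\,dW_t,\qquad
\E f(X_{t+d_0},m_{t+d_0})=\E\,U_{m_{t+d_0}}(Z_t),
\]
where $U_m(y)=\E f(m+y+N_0,m)$. Let $\pi=\mathcal N(0,\varsigma^2/2\alpha)$ and $c=\gamma\varsigma^2/\beta^2$. Let $\mathcal G$ be the set of $g\in C_b^\infty(\R)$ with $\inf g>0$ and $\int g^2d\pi=1$. For continuous $U$ with $-C(1+y^2)\le U\le C(1+|y|)$, put
\[
\mathcal E(U,g)=\int\Big(Ug^2-\frac{c\,\varsigma^2}2(g')^2\Big)d\pi,
\qquad \ell(U)=\sup_{g\in\mathcal G}\mathcal E(U,g).
\]
The Gaussian inequality $\int y^2g^2d\pi\le C\|g\|^2_{H^1(\pi)}$ shows that $\ell(U)$ is finite. By density, $\ell(U)$ is also the supremum over all $g\in H^1(\pi)$ with $\int g^2d\pi=1$.

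\emph{Step 1: a dynamic bound.} Let $Z^0$ be the stationary uncontrolled process, started from a variable $\xi$ of law $\pi$ independent of $W$. Its Feynman--Kac semigroup with potential $U/c$ is self-adjoint on $L^2(\pi)$, with norm $e^{t\ell(U)/c}$. If $t\mapsto U^t$ is piecewise constant, the Markov property therefore gives
\[
c\log\E\exp\Big(\frac1c\int_0^TU^t(Z^0_t)dt\Big)\le\int_0^T\ell(U^t)dt .
\]
We use the inequality $\E F(W+\int_0^\cdot h)-\frac12\E\int_0^Th^2\le\log\E e^{F(W)}$, valid for bounded Borel $F$ and adapted square integrable $h$ \cite{BD}. It extends to our functional by truncation. Apply it conditionally on $\xi$, with $h=\beta v/\varsigma$. By Jensen's inequality,
\begin{equation}\label{eq:FK}
\E\int_0^T\Big[U^t(Z_t+e^{-\alpha t}\xi)-\frac\gamma2v_t^2\Big]dt\le\int_0^T\ell(U^t)dt .
\end{equation}

\emph{Step 2: stationary values.} For fixed $m$, let
\[
\Theta_m(\bar y)=\sup\Big\{\mathcal E(U_m,g):g\in\mathcal G,\ \int yg^2d\pi=\bar y\Big\}.
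\]
This function is finite on $\R$. It is concave, because $\int (g')^2d\pi$ is convex in $g^2$. So there is $p(m)\in\R$ with $\ell(U_m+p(m)y)=\Theta_m(0)$.

Let $g\in\mathcal G$ satisfy $\int yg^2d\pi=0$. Consider the bounded Lipschitz feedback $w_t=\beta^{-1}\varsigma^2(g'/g)(Z_t)$. The resulting diffusion has bounded moments, and its law converges to $g^2\pi$. Hence
\[
\E w_t\to\frac\alpha\beta\int yg^2d\pi=0,\qquad
\E\Big[U_m(Z_t)-\frac\gamma2w_t^2\Big]\to\mathcal E(U_m,g).
\]
The even policies $m/k_1+w-\E w$ thus show that
\begin{equation}\label{eq:Theta}
\Theta_m(0)\le\lev+\frac{\gamma m^2}{2k_1^2}.
\end{equation}

\emph{Step 3: conclusion.} Given a policy, approximate $m_{\cdot+d_0}$ uniformly on $[0,T]$ by step functions $m^n$. Use \eqref{eq:FK} with $U^t=U_{m^n_t}+p(m^n_t)y$. The linear term has zero expectation. Apply \eqref{eq:Theta}, let $n\to\infty$, and remove $e^{-\alpha t}\xi$ by \eqref{eq:lip}. We obtain
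\[
\E\int_0^T\Big[f(X_{t+d_0},m_{t+d_0})-\frac\gamma2v_t^2\Big]dt
\le T\lev+\frac\gamma{2k_1^2}\int_0^{T+d_0}m_t^2dt+O(\sqrt T).
\]
By \eqref{eq:split} and \eqref{eq:young}, $J(u)\le\lev$.
\end{proof}

\section{Pulsing under a distributed carryover}\label{sec:pulse}

Until the statement of Theorem \ref{th:main}, we assume that $\sigma>0$ and that $b$ is not a single lag. After changing the units of time, goodwill and money, we may suppose that $\alpha=1$, $\sigma^2=2$ and $\gamma=1$.

\subsection{The strategy: stationary controls in a Hilbert space}\label{ss:strategy}

We first study the deviation $Y$ alone. We find a loop of concave rewards such that travelling around it is worth more than the average of the values obtained by standing still. We then let the mean goodwill select the point of the loop.

Extend $W$ to a two-sided Brownian motion, and let $\bar\F_t$ be generated by its increments before $t$. Let $\tau_t\xi$ be the random variable obtained from $\xi$ by replacing $W$ with $W_{t+\cdot}-W_t$. Put $\bar O_t=\sqrt2\int_{-\infty}^te^{-(t-s)}dW_s$.

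Let $H$ be the Hilbert space of centred complex variables in $L^2(\bar\F_0)$, with $\langle\xi,\xi'\rangle=\E[\xi\overline{\xi'}]$, and let $\Pi\xi=\xi-\E\xi$. For $r\ge0$ the map $S_r=\tau_{-r}$ is an isometry of $H$, with adjoint $S_r^*\xi=\E[\tau_r\xi\,|\,\bar\F_0]$. For $\omega\in\R$ define
\[
\cK_\omega=\int_0^\infty K(r)e^{-i\omega r}S_r\,dr,\qquad G_\omega=\cK_\omega\cK_\omega^*,
\]
and write $\cK=\cK_0$, $G=G_0$. A control $e^{i\omega t}\tau_tw$, applied from time $-\infty$, contributes $e^{i\omega t}\tau_t\cK_\omega w$ to the deviation. The map $\omega\mapsto G_\omega$ is smooth in operator norm. Its derivative at $0$ is $iA$, where
\[
A=\int_0^\infty\!\!\int_0^\infty K(r)K(s)(s-r)S_rS_s^*\,dr\,ds
\]
is real and antisymmetric. All these operators are also bounded in the $L^3$ and $L^\infty$ norms, uniformly in $\omega$.

On functions of $\bar O_0$, the operators $S_r^*$ act as the self-adjoint Ornstein--Uhlenbeck semigroup. So $\langle S_s^*h,S_r^*h'\rangle$ depends only on $r+s$ for such functions, and
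\begin{equation}\label{eq:rev}
\langle Ah,h'\rangle=0\qquad\text{if }h,h'\in H\text{ are functions of }\bar O_0 .
\end{equation}
The asymmetry in time appears at the next order. For smooth real functions $\psi_0,\psi_1,\psi_2$ with derivatives of polynomial growth, put $h_j=\Pi\psi_j'(\bar O_0)$ and
\begin{equation}\label{eq:Gamma}
\Gamma(\psi_0,\psi_1,\psi_2)=\E\big[(\psi_1''\,Gh_0+\psi_0''\,Gh_1)\,Ah_2\big]
-\E\big[(\psi_2''\,Gh_0+\psi_0''\,Gh_2)\,Ah_1\big],
\end{equation}
where the second derivatives are evaluated at $\bar O_0$.

\subsection{Explicit computation of the asymmetry}\label{ss:gamma}

\begin{proposition}\label{pr:gamma}
There are smooth $\psi_0,\psi_1,\psi_2$ with $\Gamma(\psi_0,\psi_1,\psi_2)\ne0$ such that:
\begin{enumerate}
\item $\psi_1'$ and $\psi_2'$ have compact support;
\item $\psi_0$ is bounded above, has bounded derivatives of all orders $\ge1$, and satisfies $\psi_0'>0>\psi_0''$.
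\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: Hermite polynomials.} Let $H_p$ be the monic Hermite polynomials. Let $\Gamma_p$ be the value of \eqref{eq:Gamma} for $\psi_0'=\psi_2'=H_p$ and $\psi_1'=H_1$. Put
\[
\kappa_p=\int_0^\infty K(r)e^{-pr}dr,\qquad \nu_p(dr)=\kappa_p^{-1}K(r)e^{-pr}dr,\qquad \mu_p=\int r\,\nu_p(dr).
\]
Since $S_s^*H_p(\bar O_0)=e^{-ps}H_p(\bar O_0)$,
\begin{align*}
GH_p(\bar O_0)&=\kappa_p\int K(r)H_p(\bar O_{-r})\,dr,\\
AH_p(\bar O_0)&=\kappa_p\int K(r)(\mu_p-r)H_p(\bar O_{-r})\,dr .
\end{align*}
We have $H_p'=pH_{p-1}$, and Wick's formula gives
\begin{align*}
\E[H_p(\bar O_{-r})H_p(\bar O_{-s})]&=p!\,e^{-p|r-s|},\\
\E[H_{p-1}(\bar O_0)\,\bar O_{-s}\,H_p(\bar O_{-r})]&=p!\,e^{-(p-1)r-|r-s|}.
\end{align*}
Substituting in \eqref{eq:Gamma}, we get
\begin{equation}\label{eq:I123}
\frac{\Gamma_p}{(p-1)!\,\kappa_p^2}=I_1+I_2+I_3,
\end{equation}
where
\begin{align*}
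I_1&=p\iint K(r)K(s)e^{-p|r-s|}(\mu_p-r)\,dr\,ds,\\
I_2&=p^2\kappa_1\int(\mu_p-r)R(r)\,\nu_p(dr),\qquad R(r)=\int K(s)e^{r-|r-s|}ds,\\
I_3&=-2p^2\kappa_1\iint K(s)e^{r-|r-s|}(\mu_1-s)\,ds\,\nu_p(dr).
\end{align*}

\emph{Step 2: the limit $p\to\infty$.} The three terms do not change if $K$ is replaced by $K(\cdot+d_0)$. So we may assume $d_0=0$. Let $\beta=K(0+)=b(\{0\})\ge0$. Then $K(r)\ge\beta e^{-r}$, and equality a.e.\ would make $b$ a single lag.

Since $K>0$ on $(0,\infty)$, the measures $\nu_p$ concentrate at $0$. In particular $\mu_p\to0$ and $\kappa_p/\kappa_{p-1}\to1$. The kernels $\frac p2e^{-p|\cdot|}$ form an approximate identity in $L^2$, so
\begin{equation}\label{eq:I1}
I_1\to-2\int_0^\infty rK(r)^2dr .
\end{equation}

Next, $R'(r)=2\int_r^\infty K(s)e^{2r-s}ds$ is nonnegative, bounded and continuous, with $R'(0)=2\kappa_1$. Hence $I_2=-p^2\kappa_1\operatorname{Cov}_{\nu_p}(r,R)\le0$. If $\beta>0$, the density of $pr$ under $\nu_p$ is $K(y/p)e^{-y}/(p\kappa_p)$. It tends to $e^{-y}$ and is bounded by $Ce^{-y}$, so $I_2\to-2\kappa_1^2$ by dominated convergence. Since $\kappa_1\ge\beta/2$, we have, both for $\beta=0$ and for $\beta>0$,
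\begin{equation}\label{eq:I2}
\limsup I_2\le-\frac{\beta^2}2=-2\int_0^\infty r\beta^2e^{-2r}dr .
\end{equation}

For $I_3$, we use $\int K(s)e^{2r-s}(\mu_1-s)ds=0$ to write
\[
-\int_0^\infty K(s)e^{r-|r-s|}(\mu_1-s)ds=\int_0^rK(s)(e^{2r-s}-e^s)(\mu_1-s)ds\le\mu_1M(r),
\]
where $M(r)=\int_0^rK(s)(e^{2r-s}-e^s)ds$. For $p>2$, Fubini's theorem gives
\[
\int_0^\infty M(r)e^{-pr}dr=\frac{2\kappa_{p-1}}{p(p-2)}.
\]
Therefore
\[
p^2\int M\,d\nu_p=\frac{2p}{p-2}\,\frac{\kappa_{p-1}}{\kappa_p}\,
\frac{\int K(r)M(r)e^{-pr}dr}{\int M(r)e^{-pr}dr}.
\]
Since $0<M(r)\le Ce^{2r}$ for $r>0$, the last fraction averages $K$ against probability densities that concentrate at $0$. It tends to $\beta$. Thus
\begin{equation}\label{eq:I3}
\limsup I_3\le4\beta\kappa_1\mu_1=4\int_0^\infty rK(r)\beta e^{-r}dr .
\end{equation}
Adding \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I3},
\[
\limsup_{p\to\infty}\,(I_1+I_2+I_3)\le-2\int_0^\infty r\big(K(r)-\beta e^{-r}\big)^2dr<0 .
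\]
By \eqref{eq:I123}, $\Gamma_p\ne0$ for some $p$.

\emph{Step 3: truncation.} By H\"older's inequality, the trilinear form $\Gamma$ is continuous for the seminorm $\|\psi'(\bar O_0)\|_{L^3}+\|\psi''(\bar O_0)\|_{L^3}$. Cutting off the Hermite polynomials, we obtain $\Gamma\neq0$ with all three $\psi_j'$ in $C_c^\infty(\R)$. Now replace $\psi_0(y)$ by $\psi_0(y)-n\log(1+e^{-y})$. For large $n$ this function has the required properties. Moreover $\Gamma$ is affine in $n$ and nonzero at $n=0$, so it is nonzero for large $n$.
\end{proof}

\subsection{Verification inequality and a profitable loop of rewards}\label{ss:ver}

We need an upper bound, valid for all policies, when the reward is frozen.

\begin{proposition}\label{pr:ver}
Let $\phi\in C^1(\R)$ be concave with bounded derivative. Let $\bar v\in H$ be real, and set
\[
\bar Y=\bar O_0+\cK\bar v,\qquad \mathfrak r=\cK^*\Pi\phi'(\bar Y)-\bar v .
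\]
Then, for every policy,
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big[\phi(Y_t)-\frac12v_t^2\Big]dt
\le\E\phi(\bar Y)-\frac12\|\bar v\|^2+\frac12\|\mathfrak r\|^2 .
\]
\end{proposition}
\begin{proof}
Put $w_t=v_t-\tau_t\bar v$ for $t\ge0$. Then $\|Y_t-\tau_t\bar Y-(K*w)_t\|\le Ce^{-t}$. By concavity,
\begin{multline*}
\E\Big[\phi(Y_t)-\frac12v_t^2\Big]\le\E\phi(\bar Y)-\frac12\|\bar v\|^2\\
+\E\Big[\tau_t\phi'(\bar Y)\,(K*w)_t-w_t\,\tau_t\bar v-\frac12w_t^2\Big]+Ce^{-t}.
\end{multline*}
The integral over $[0,T]$ of the first term in the last expectation is
\[
\int_0^T\E\Big[w_s\int_0^{T-s}K(r)\,\tau_{s+r}\phi'(\bar Y)\,dr\Big]ds .
\]
Replacing $T-s$ by $\infty$ changes it by $O(\sqrt T)$. Since $w_s$ is centred and $\bar\F_s$-measurable, the result equals $\int_0^T\E[w_s\,\tau_s(\mathfrak r+\bar v)]ds$. We conclude with $w_s\tau_s\mathfrak r-\frac12w_s^2\le\frac12(\tau_s\mathfrak r)^2$.
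\end{proof}

With the functions of Proposition \ref{pr:gamma}, define
\[
F_\theta=\eps\psi_0+\eta(\psi_1\cos\theta+\psi_2\sin\theta),\qquad\theta\in\R .
\]

\begin{proposition}\label{pr:loop}
There are $\eps,\eta>0$, a smooth $2\pi$-periodic function $\Lambda$, and $\omega\ne0$ with $\hat b(in\omega)\ne0$ for all $n\in\mathbb Z$, such that the following hold.
\begin{enumerate}[(i)]
\item $F_\theta'>0>F_\theta''$ for every $\theta$.
\item For every $\theta$ and every policy,
\[
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Big[F_\theta(Y_t)-\frac12v_t^2\Big]dt\le\Lambda(\theta).
\]
\item For some bounded centred policy $v^*$, with deviation $Y^*=K*v^*+O$,
\[
\Delta\coloneqq\lim_{T\to\infty}\frac1T\,\E\int_0^T\Big[F_{\omega t}(Y^*_t)-\frac12(v^*_t)^2-\Lambda(\omega t)\Big]dt>0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
All remainders of random variables below are measured in $L^\infty$.

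\emph{Step 1: choice of $\eps$ and $\omega$.} For small $\eps$, the contraction principle gives a bounded real solution $v^\eps\in H$ of
\begin{equation}\label{eq:base}
v^\eps=\eps\cK^*\Pi\psi_0'(Y^\eps),\qquad Y^\eps=\bar O_0+\cK v^\eps .
\end{equation}
It satisfies $Y^\eps=\bar O_0+\eps Gh_0+O(\eps^2)$. Define the self-adjoint operator $Q\xi=\eps\Pi(\psi_0''(Y^\eps)\xi)$ on $H$. Put $g_j=\Pi\psi_j'(Y^\eps)$ and $g=g_1-ig_2$. For small $\eps$ and all $\omega$, the Neumann series defines a bounded variable
\begin{equation}\label{eq:w}
w_\omega=(I-\cK_\omega^*Q\cK_\omega)^{-1}\cK_\omega^*g .
\end{equation}
Consider the smooth real function
\[
\chi(\omega)=\langle\cK_\omega w_\omega,g\rangle=\langle(I-G_\omega Q)^{-1}G_\omega g,g\rangle .
\]
The derivative of $(I-G_\omega Q)^{-1}G_\omega$ at $0$ is $(I-GQ)^{-1}iA(I-QG)^{-1}$. Since $A$ is real and antisymmetric,
\[
\chi'(0)=2\langle A\tilde g_2,\tilde g_1\rangle,\qquad \tilde g_j=(I-QG)^{-1}g_j .
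\]
Moreover,
\[
\tilde g_j=h_j+\eps\Pi\big(\psi_j''(\bar O_0)\,Gh_0+\psi_0''(\bar O_0)\,Gh_j\big)+O(\eps^2).
\]
By \eqref{eq:rev} and \eqref{eq:Gamma},
\[
\chi'(0)=2\eps\,\Gamma(\psi_0,\psi_1,\psi_2)+O(\eps^2).
\]
Fix $\eps$ so small that $\chi'(0)\ne0$. Then $\chi(\omega)>\chi(0)$ on an open interval. The entire function $\hat b$ has at most countably many zeros, and $\hat b(0)>0$. So we can fix $\omega$ in this interval with $\hat b(in\omega)\ne0$ for all $n\in\mathbb Z$.

\emph{Step 2: expansion in $\eta$.} Property (i) holds for small $\eta$, because $\psi_1',\psi_2'$ have compact support. For $\varpi\in\{0,\omega\}$ put
\begin{gather*}
v^{\varpi,\theta}=v^\eps+\eta\Re(e^{i\theta}w_\varpi),\qquad
Y^{\varpi,\theta}=Y^\eps+\eta\Re(e^{i\theta}\cK_\varpi w_\varpi),\\
\Psi(\varpi,\theta)=\E F_\theta(Y^{\varpi,\theta})-\tfrac12\|v^{\varpi,\theta}\|^2 .
\end{gather*}
Expand $\Psi$ in $\eta$ and average over $\theta$. The constant term is $\Psi_0=\eps\E\psi_0(Y^\eps)-\frac12\|v^\eps\|^2$, and the linear term averages to zero. By \eqref{eq:w}, the coefficient of $\eta^2$ is
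\[
\tfrac12\Re\langle\cK_\varpi w_\varpi,g\rangle+\tfrac14\langle Q\cK_\varpi w_\varpi,\cK_\varpi w_\varpi\rangle-\tfrac14\|w_\varpi\|^2=\tfrac14\chi(\varpi).
\]
Hence
\begin{equation}\label{eq:avg}
\frac1{2\pi}\int_0^{2\pi}\Psi(\varpi,\theta)\,d\theta=\Psi_0+\frac{\eta^2}4\chi(\varpi)+O(\eta^3).
\end{equation}

\emph{Step 3: frozen rewards.} By \eqref{eq:base} and \eqref{eq:w}, uniformly in $\theta$,
\[
\cK^*\Pi F_\theta'(Y^{0,\theta})-v^{0,\theta}
=\eta\Re\big(e^{i\theta}(\cK^*Q\cK w_0+\cK^*g-w_0)\big)+O(\eta^2)=O(\eta^2).
\]
Proposition \ref{pr:ver} gives (ii) with the smooth periodic function $\Lambda(\theta)=\Psi(0,\theta)+C\eta^4$.

\emph{Step 4: moving rewards.} The control $\tau_tv^{\omega,\omega t}$, applied from time $-\infty$, has deviation $\tau_tY^{\omega,\omega t}$. To obtain a policy, set
\[
v^*_t=\E[\tau_tv^{\omega,\omega t}\,|\,\F_t],\qquad t\ge0 .
\]
This process is bounded, centred and continuous in $L^2(\Omega)$, so it has a progressive version. For every $\xi\in H$, stationarity and martingale convergence give $\|\E[\tau_t\xi|\F_t]-\tau_t\xi\|\to0$. Applying this to $v^\eps$ and $w_\omega$, we find
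\[
\|v_t^*-\tau_tv^{\omega,\omega t}\|\to0,\qquad \|Y_t^*-\tau_tY^{\omega,\omega t}\|\to0 .
\]
So the limit in (iii) exists and equals the mean of $\Psi(\omega,\cdot)-\Lambda$. By \eqref{eq:avg},
\[
\Delta=\frac{\eta^2}4\big(\chi(\omega)-\chi(0)\big)+O(\eta^3),
\]
which is positive for small $\eta$.
\end{proof}

\subsection{Back to the planner's problem}\label{ss:back}

A scalar mean cannot travel around a loop. It can, however, sweep an interval and then return quickly, and this is cheap if the interval is short.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:dyn} hold and let $\gamma>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\lambda=\lev$ for every reward satisfying Assumption \ref{ass:f}.
\item $\sigma=0$ or $b$ is a single lag.
\end{enumerate}
If (ii) fails, there are a reward $f$ and a bounded, positive, periodic policy $u$ with $J(u)>\lev$. The reward is smooth, bounded above, has bounded derivatives of all orders $\ge1$, and satisfies $f_x>0>f_{xx}$. The strict inequality persists for all rewards satisfying Assumption \ref{ass:f} that are uniformly close enough to $f$.
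\end{theorem}
\begin{proof}
Theorem \ref{th:even} shows that (ii) implies (i). Suppose that (ii) fails, normalize the units as above, and take the objects of Proposition \ref{pr:loop}.

Fix $m_*>k_1(1+\|v^*\|_\infty)$. Choose $q\in C_c^\infty(\R)$ with $q(m)\le m^2/(2k_1^2)$ everywhere and equality near $m_*$. For $\iota>0$ let $\theta(m)=(m-m_*)/\iota$ and
\[
f(x,m)=F_{\theta(m)}(x-m)-\Lambda(\theta(m))+q(m).
\]
This reward has the stated properties. Under an even policy with mean spending $\bar z$ we have $m_t\to k_1\bar z$. By Proposition \ref{pr:loop}(ii), the policy earns at most $q(k_1\bar z)-\bar z^2/2\le0$. Thus $\lev\le0$ for every $\iota$.

Let $\vartheta_0(t)\in[0,2\pi)$ be $\omega t$ modulo $2\pi$. The map $\theta\mapsto F_\theta(y)-\Lambda(\theta)$ is $2\pi$-periodic and Lipschitz, with a constant $C_0$ independent of $y$. Choose a real trigonometric polynomial $\vartheta$ of period $2\pi/|\omega|$ such that the time average of $C_0|\vartheta-\vartheta_0|$ is at most $\Delta/2$. Since $\hat b(in\omega)\ne0$ for all $n$, there is a real trigonometric polynomial $z^*$ of the same period with
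\[
\int_0^\infty K_1(r)z^*(t-r)\,dr=\vartheta(t).
\]
Neither $\vartheta$ nor $z^*$ depends on $\iota$. Set
\[
u_t=m_*/k_1+\iota z^*(t)+v_t^* .
\]
This policy is bounded and periodic, and it is positive for small $\iota$. Its deviation is $Y^*$, and $m_t-m_*-\iota\vartheta(t)\to0$. For small $\iota$, uniformly in $t$,
\[
q(m_*+\iota\vartheta(t))-\tfrac12\big(m_*/k_1+\iota z^*(t)\big)^2=O(\iota).
\]
Proposition \ref{pr:loop}(iii) now gives $J(u)\ge\Delta/2-C\iota$, which is positive for small $\iota$. Finally, both $J(u)$ and $\lev$ are $1$-Lipschitz in $f$ for the uniform norm.
\end{proof}

\section{The case of cheap advertising}\label{sec:cheap}

We return to general units and display the dependence of the values on $\gamma$. The question is whether the gain from pulsing survives as $\gamma\downarrow0$.

\begin{theorem}\label{th:cheap}
Let Assumption \ref{ass:dyn} hold with $\sigma>0$. The following are equivalent.
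\begin{enumerate}[(i)]
\item $\lambda(\gamma)-\lev(\gamma)\to0$ as $\gamma\downarrow0$, for every reward that satisfies Assumption \ref{ass:f} and is bounded above.
\item $\hat b(\zeta)\ne0$ whenever $\Re\zeta>0$.
\end{enumerate}
If (ii) fails, then $\liminf_{\gamma\downarrow0}(\lambda(\gamma)-\lev(\gamma))>0$ for a reward
\begin{equation}\label{eq:quad}
f(x,m)=c(m)\big(\Sigma_*-(x-m)^2\big),
\end{equation}
with $\Sigma_*>0$ and $c\ge0$ smooth, bounded and nondecreasing. A gain bounded away from zero is obtained by one fixed policy with sinusoidal mean spending.
\end{theorem}
\begin{proof}
\emph{Step 1: (ii) implies (i).} Let $N$ have law $\mathcal N(0,\Sigma(d_0))$. By \eqref{eq:pred},
\[
\lambda(\gamma)\le\lambda_*\coloneqq\sup_{m,\xi}\E f(m+\xi+N,m)<\infty,
\]
where $m\in\R$ and $\xi$ is centred, square integrable and independent of $N$.

By the Beurling--Lax theorem \cite{Lax}, the Laplace transform maps the closed span of the right translates of $K$ in $L^2(0,\infty)$ onto $\mathcal I\,\mathcal H^2$. Here $\mathcal H^2$ is the Hardy space of the right half-plane, and $\mathcal I$ is the inner factor of $\hat b(\zeta)/(\zeta+\alpha)$. By (ii), $\mathcal I$ has no zeros. It has no singular mass on the imaginary axis, since the transform extends analytically across that axis \cite[Chapter II, Section 6]{Ga}. So $\mathcal I$ is a multiple of $e^{-r\zeta}$ for some $r\ge0$, and the span is $L^2(r,\infty)$. The support of $K$ forces $r=d_0$.

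Given $\eps\in(0,1)$, there is therefore $w\in C_c(0,\infty)$ with
\[
\big\|K*w+\sigma e^{-\alpha\,\cdot}\mathbf 1_{(d_0,\infty)}\big\|_{L^2(0,\infty)}\le\eps .
\]
Fix $m$ and $\xi$, and realize $\xi$ as a function of $W_1$. Under the even policy
\[
u_t=\frac m{k_1}+\mathbf 1_{t\ge1}\frac\xi k+\int_0^tw(t-s)\,dW_s
\]
we have $m_t\to m$ and $\limsup_t\|Y_{t+d_0}-\xi-N_t\|\le\eps$. By \eqref{eq:lip},
\[
\lev(\gamma)\ge\E f(m+\xi+N,m)-C\eps-C_\eps\gamma ,
\]
with $C$ independent of $\eps$ and $\gamma$. Hence $\liminf_{\gamma\downarrow0}\lev(\gamma)\ge\lambda_*$, which proves (i).

\emph{Step 2: a zero bounds the average variance from below.} Let $\hat b(\zeta)=0$ with $\Re\zeta>0$, and put $B_t=\int_0^te^{-\zeta(t-s)}dW_s$. For any policy and $s\le t$, we have $\E[v_sB_t]=e^{-\zeta(t-s)}\E[v_sB_s]$. By \eqref{eq:pred},
\[
\int_0^T\E\big[(Z_t-e^{-\alpha d_0}O_t)B_t\big]dt
=\int_0^T\E[v_sB_s]\int_0^{T-s}K(r+d_0)e^{-\zeta r}dr\,ds .
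\]
The inner integral, extended to $(0,\infty)$, vanishes. So it is $O(e^{-\alpha(T-s)})$, and the whole expression is $O(\sqrt T)$. Moreover $\E[O_tB_t]\to\sigma/(\alpha+\zeta)$ and $\E|B_t|^2\le1/(2\Re\zeta)$. The Cauchy--Schwarz inequality and \eqref{eq:pred} yield
\[
\liminf_{T\to\infty}\frac1T\int_0^T\E Y_t^2\,dt\ge
\Sigma_*\coloneqq\Sigma(d_0)+\frac{2\sigma^2e^{-2\alpha d_0}\Re\zeta}{|\alpha+\zeta|^2}.
\]
Under an even policy $m_t$ converges. So $\lev(\gamma)\le0$ for every $\gamma$ and every reward \eqref{eq:quad} with $0\le c\in C_b^1(\R)$.

\emph{Step 3: the bound can be beaten at chosen times.} Choose $h>0$ with $\Sigma(d_0+h)<\Sigma_*$. For $L>d_0+h$ and $j\ge1$, let
\[
v_t=-\frac{e^{-\alpha(d_0+h)}}{\int_{d_0}^{d_0+h}K(r)dr}\,O_{jL}\qquad\text{for }t\in[jL,jL+h),
\]
and let $v_t=0$ at all other times. At $t_j=jL+d_0+h$ we have
\[
\big\|Y_{t_j}-\big(O_{t_j}-e^{-\alpha(d_0+h)}O_{jL}\big)\big\|\le Ce^{-\alpha L},
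\]
where the error comes from the earlier pulses. The variable in parentheses has variance $\Sigma(d_0+h)$. Fix $L$ so large that $\sup_j\E Y_{t_j}^2<\Sigma_*$ and $\hat b(2\pi i/L)\ne0$. The map $t\mapsto Y_t$ is bounded and uniformly continuous in $L^2(\Omega)$. So there are $\eps>0$ and $r\in(0,L/2)$ with
\[
\E Y_t^2\le\Sigma_*-\eps\qquad\text{whenever }|t-t_j|\le r\text{ for some }j .
\]
Choose a sinusoidal $z$ such that $m_t-\cos(2\pi(t-t_1)/L)\to0$. Choose $c$ smooth and nondecreasing, equal to $0$ on $(-\infty,\cos(2\pi r/L)]$ and to $1$ on $[1,\infty)$. Then $c(\cos(2\pi(t-t_1)/L))$ vanishes outside the above windows for large $t$. Hence, for the reward \eqref{eq:quad},
\[
J(z+v)\ge\frac\eps{2\pi}\int_0^{2\pi}c(\cos\theta)\,d\theta-C\gamma .
\]
The first term is positive and does not depend on $\gamma$. Together with Step 2, this completes the proof.
\end{proof}

Condition (ii) holds when $b=b_0\delta_0+\varphi(s)ds$ with $\varphi$ bounded and nonincreasing on $[0,d]$. Indeed, then $\zeta\hat b(\zeta)=b_0\zeta+\int(1-e^{-\zeta s})\mu(ds)$ for a nonnegative measure $\mu$ on $(0,d]$, and this has positive real part when $\Re\zeta>0$. If $\varphi\ne0$, pulsing can pay by Theorem \ref{th:main}, but for each reward bounded above the gain disappears with the price.

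Condition (ii) fails for some lags whose effect peaks late. For $b=\delta_0+\beta\delta_d$ with $\beta>1$, there is a zero at $(\log\beta+i\pi)/d$. For the density $e^{\rho s}$ on $[0,d]$ with $\rho>0$, there is a zero at $\rho+2\pi i/d$. By Hurwitz's theorem, a nearby zero survives the addition of a small instantaneous effect $b_0\delta_0$.

\end{document}
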